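\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{The quantum correction to Brascamp--Lieb constants\\ with signed weights is uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For nonnegative weights that satisfy a scaling condition, the generalized strong subadditivity of De Palma and Trevisan gives an entropic Brascamp--Lieb inequality the same optimal constant for bosonic quantum states as for classical random variables.
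We prove that when weights of both signs are allowed, no algorithm can tell whether the two constants agree.
To each Turing machine we associate an inequality, without conditioning memory and satisfying the scaling condition, whose classical constant is explicit and achieved by a Gaussian, and whose quantum constant is finite.
The two constants are equal if the machine runs forever, and differ by at least one if it halts.
The numbers of modes and of negative weights depend on the machine.
We also obtain a linear inequality between conditional and unconditional entropies that holds for every quantum memory with finite entropy, but fails for a memory described by a tracial von Neumann algebra.
\end{abstract}

\section{Introduction and main result}

Let $X$ be a bosonic quantum system with $m$ modes, quadratures $Q_1,P_1,\ldots,Q_m,P_m$ and symplectic form $\Delta_{2m}$.
A real $n\times 2m$ matrix $B$ of rank $n$ selects $n$ linear combinations of the quadratures.
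If $B\Delta_{2m}B^T=\Delta_n$, they are the quadratures of a subsystem $Y$, and $S(Y)$ denotes its von Neumann entropy.
If $B\Delta_{2m}B^T=0$, they can be measured together, and $S(Y)$ denotes the differential entropy of the outcome $Y$ with respect to $\mathrm{d}^ny/(2\pi)^{n/2}$.
The classical counterpart of $X$ is a random variable with values in $\mathbb{R}^{2m}$, for which $Y=BX$ in both cases.

Suppose that we know the optimal constant in a linear inequality between such entropies for classical random variables.
Can we find the optimal constant for quantum states?
We make the question precise with the following definition.

\begin{defn}[Signed Brascamp--Lieb datum]
A \emph{signed datum} $(\mathbf{B},\mathbf{p})$ consists of matrices $B_1,\ldots,B_K$ of the two kinds above, with ranks $n_1,\ldots,n_K$, and of weights $\mathbf{p}\in\mathbb{R}^K$ that satisfy the \emph{scaling condition} $\mathbf{p}\cdot\mathbf{n}=2m$.
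Its \emph{classical constant} $f(\mathbf{B},\mathbf{p})$ is the supremum of
\begin{equation}\label{eq:functional}
S(X)-\sum_{i=1}^K p_i\,S(Y_i)
\end{equation}
over the random variables $X$ with finite second moments and finite entropy.
Its \emph{quantum constant} $f_Q(\mathbf{B},\mathbf{p})$ is the supremum of \eqref{eq:functional} over the quantum states with finite energy.
\end{defn}

If all the weights are nonnegative, the answer is complete.
Lieb's theorem \cite{lieb} reduces $f$ to Gaussian random variables, and De Palma and Trevisan \cite[Theorem 1]{DT} proved that $f_Q=f$, even if all the entropies are conditioned on a quantum memory.
One could hope to extend their theorem to all the signed data for which Gaussians are classically optimal, or at least to find a criterion for when it extends.
Our main result shows that no algorithmic criterion exists.

\begin{thm}\label{thm:main}
There is an algorithm that maps each Turing machine $\mathcal{T}$ to a signed datum $(\mathbf{B},\mathbf{p})$, with matrix entries in $\{0,1\}$ and rational weights, and to a rational positive definite matrix $\alpha$, with the following properties.
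\begin{enumerate}
\item The classical constant is achieved by a Gaussian:
\begin{equation}\label{eq:fexplicit}
f(\mathbf{B},\mathbf{p})=\frac12\ln\det\alpha-\sum_{i=1}^K\frac{p_i}{2}\ln\det\left(B_i\,\alpha\,B_i^T\right).
\end{equation}
The same number is the maximum of \eqref{eq:functional} over the quantum Gaussian states, and $f_Q(\mathbf{B},\mathbf{p})$ is finite.
\item If $\mathcal{T}$ does not halt, then $f_Q(\mathbf{B},\mathbf{p})=f(\mathbf{B},\mathbf{p})$.
\item If $\mathcal{T}$ halts, then $f_Q(\mathbf{B},\mathbf{p})\ge f(\mathbf{B},\mathbf{p})+1$.
\end{enumerate}
\end{thm}

\begin{rem}
Theorem \ref{thm:main} concerns the case of \cite{DT} in which the conditioning system is trivial.
Conditioning all the entropies on a quantum memory can only increase the supremum, so (iii) remains true, but we do not prove (ii) in that setting.
The number of modes and the number of negative weights depend on $\mathcal{T}$.
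\end{rem}

Two earlier results are closest to ours.
First, Sun \cite{sun} and Fanizza \cite{fanizza} found quantum states that violate a balanced classical entropy inequality.
Their examples give signed data with $f=0<f_Q$.
Second, following the work of Li \cite{li1,li2} and of K\"uhne and Yashfe \cite{KY} on constrained inequalities, the validity of unconditional linear information inequalities was proved undecidable in \cite{bag}.
Together with Chan's theorem on balanced inequalities \cite{chan}, this makes $f$ uncomputable for signed data.
In that reduction the difficulty is already classical, and $f$ is either $0$ or $\infty$.
In Theorem \ref{thm:main} the classical problem comes with its solution and both constants are finite, so the only uncomputable quantity is the quantum correction $f_Q-f$.

The proof is a reduction from the theorem $\mathrm{MIP}^*=\mathrm{RE}$ \cite{mip}.
Entropic encodings of quantum strategies appear in \cite{BG,LALS}, where a finite distribution or a channel is prescribed in advance.
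In \eqref{eq:functional} nothing can be prescribed, and constraints cannot in general be replaced by penalty terms \cite{KR}.
Our main tool is a linear combination of differential entropies, plus a constant, which is nonpositive unless certain variables encode almost fair bits, and takes an almost prescribed positive value when they encode fair bits in a specified way.
It plays the role that the binary constraint has in \cite{li1}.
Its construction relies on the sharp entropic Young inequality, the example from which \cite{DT} derive their generalized Entropy Power Inequality.

Section \ref{sec:prel} collects standard facts.
Section \ref{sec:detector} constructs the functional that detects fair bits, and Section \ref{sec:transfer} uses it to turn an optimization over fair bits with quantum side information into a signed datum.
Section \ref{sec:games} encodes nonlocal games in such optimizations, and Section \ref{sec:proof} completes the proof of Theorem \ref{thm:main}.
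Section \ref{sec:appl} contains two applications:
\begin{itemize}
\item The optimality of quantum Gaussian states is undecidable, even if the total negative weight is arbitrarily small.
\item There is a linear entropy inequality that separates quantum memories with finite entropy from memories described by tracial von Neumann algebras.
\end{itemize}

\section{Preliminaries}\label{sec:prel}

Logarithms are natural, $h$ is the binary entropy, and $S(\cdot\|\cdot)$ is the relative entropy.
A \emph{bit} takes values in $\{\pm1\}$, and is \emph{fair} if its mean is zero.
The members of a family of fair bits $L=(L_j)_{j\in\mathcal{I}}$ may be correlated, and $L_T$ is the subfamily indexed by $T\subseteq\mathcal{I}$.

We call a random vector \emph{regular} if it has finite second moments and finite differential entropy.
Regularity is preserved by surjective linear maps and by conditioning on events of positive probability.
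In a quantum state with finite energy, the outcome of the measurement of all the positions is regular \cite[Appendix B]{DT}, and every set of modes has finite von Neumann entropy.

The side information $M$ is either a random variable or a quantum system in a state with finite entropy.
We use the nonnegativity of the conditional mutual information, the data-processing inequality, and the following four facts.

If $Z$ is the indicator of an event of probability $\delta$, the chain rule gives, for classical $A,B,C$,
\begin{equation}\label{eq:event}
\left|I(A;B|C)-I(A;B|CZ)\right|\le h(\delta)\,.
\end{equation}

Quantum states and probability densities satisfy $\|\sqrt\rho-\sqrt\sigma\|_2^2\le S(\rho\|\sigma)$.
In particular, for probability measures $\mu,\nu$ and any measurable $0\le\phi\le1$,
\begin{equation}\label{eq:hell}
\int\phi\,\mathrm{d}\nu\le2\int\phi\,\mathrm{d}\mu+2\,S(\mu\|\nu)\,.
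\end{equation}

If $y,y'$ take values in a set with $k$ elements and are in a joint state with $M$, then $S(y|M)\le S(y'|M)+S(y|y')$.
Fano's inequality then yields
\begin{equation}\label{eq:cont}
\left|S(y|M)-S(y'|M)\right|\le(2+\ln k)\sqrt{\Pr(y\ne y')}\,.
\end{equation}

Finally, the conditional min-entropy is at most the conditional entropy \cite{FAR}.
Hence a variable $y$ with finitely many values can be guessed by a measurement on $M$ with
\begin{equation}\label{eq:guess}
\Pr(\text{error})\le 1-\mathrm{e}^{-S(y|M)}\le S(y|M)\,.
\end{equation}

\section{Detecting fair bits with differential entropies}\label{sec:detector}

This section is entirely classical.
Linear combinations of entropies have difficulty distinguishing a fair bit from a variable that is usually constant and has a large entropy on a rare event.
Lemma \ref{lem:reward} provides a reward that a fair bit can collect and a rare event cannot.
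Lemma \ref{lem:round} shows that, if a suitable penalty is small, these are the only two possibilities.

\subsection{A reward from Young's inequality}

For a regular $W=(W_1,W_2)$ with values in $\mathbb{R}^2$ and for $0<\theta<1/2$, let $W_3=W_1+W_2$ and
\begin{align}
J_\theta(W)&=(1-\theta)\left(S(W_1)+S(W_2)\right)+2\theta\,S(W_3)-S(W)\nonumber\\
&=(1-2\theta)\,I(W_1;W_2)+\theta\,I(W_1;W_3)+\theta\,I(W_2;W_3)\,.\label{eq:J}
\end{align}
The sharp entropic Young inequality (see \cite[Proposition 15]{DT}) states that
\begin{equation}
J_\theta(W)\ge t(\theta):=(1-\theta)\ln(1-\theta)-\tfrac12(1-2\theta)\ln(1-2\theta)+\theta\ln2\,,
\end{equation}
with equality for the centered Gaussian with covariance matrix
\begin{equation}
\alpha_\theta=\begin{pmatrix}1-\theta&-\theta\\-\theta&1-\theta\end{pmatrix}.
\end{equation}
We write $D(W)=J_\theta(W)-t(\theta)\ge0$.
For this Gaussian, $I(W_1;W_2)$ equals
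\begin{equation}\label{eq:kappa}
\kappa:=-\frac12\ln\left(1-\frac{\theta^2}{(1-\theta)^2}\right)=t(\theta)-\theta\,t'(\theta)\ge\frac{\theta^2}{2}\,.
\end{equation}
The \emph{reward} of a further random variable $U$ is
\begin{equation}
R(U)=I(W_1;W_2)-I(W_1;W_2|U)\,.
\end{equation}
As in Wyner's common information \cite{wyner}, it is largest when $U$ makes $W_1$ and $W_2$ conditionally independent.
We always have
\begin{equation}\label{eq:Rbounds}
R(U)\le I(W_1;W_2)\,,\qquad R(U)\le I(W_1;U)\,.
\end{equation}

\begin{lem}\label{lem:reward}
Let $0<\theta\le1/4$ be rational.
\begin{enumerate}
\item One can compute a rational $c_\theta>0$ such that $I(W_1;W_2)\le(1+\theta)\,\kappa+c_\theta\,D(W)$ for every regular $W$.
\item If $W$ is the centered Gaussian with covariance matrix $\alpha_\theta$, there is $b>0$ such that the fair bit $L_0$ defined by $\E[L_0|W]=\tanh\left(b\,(W_1-W_2)\right)$ has $R(L_0)\ge(1-128\,\theta)\,\kappa$.
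\item If $(W,U,U')$ is regular and $Z$ is the indicator of any event of probability $\delta\le1/2$, then
\begin{equation}
R(U)\le I(U;U'|Z=0)+I(U;W_1|U')+2\,D(W)+7\,h(\delta)\,.
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
(i) For $\theta<\theta'<1/2$ we have $J_\theta=\frac{\theta}{\theta'}J_{\theta'}+\left(1-\frac\theta{\theta'}\right)I(W_1;W_2)$.
Since $J_{\theta'}\ge t(\theta')$,
\begin{equation}
I(W_1;W_2)\le\frac{\theta'\,t(\theta)-\theta\,t(\theta')}{\theta'-\theta}+\frac{\theta'}{\theta'-\theta}\,D(W)\,.
\end{equation}
By \eqref{eq:kappa}, the first fraction tends to $\kappa$ as $\theta'\downarrow\theta$.
A search finds a rational $\theta'$ for which it is less than $(1+\theta)\kappa$.

(ii) Let $s=2\theta/(1-2\theta)\le4\theta\le1$.
After rescaling $W$, the independent variables $(W_1+W_2)/\sqrt2$ and $Y=(W_1-W_2)/\sqrt2$ have variances $1$ and $1+s$.
We take $\E[L_0|W]=\tanh(\sqrt s\,Y)$.

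Consider a second law of $(W,L_0)$, in which $L_0$ is fair and, given $L_0$, the vector $W$ is Gaussian with identity covariance matrix and mean $\sqrt{s/2}\,(L_0,-L_0)$.
Under it, $W_1$ and $W_2$ are independent given $L_0$.
So $I(W_1;W_2|L_0)$, computed in the first law, is at most the relative entropy of the first law with respect to the second.
The conditional law of $L_0$ given $W$ is the same in both, and the density of $W$ in the second law, relative to the standard Gaussian, is $\mathrm{e}^{-s/2}\cosh(\sqrt s\,Y)$.
Using $\ln\cosh x\ge x^2/2-x^4/12$, we get
\begin{align}
I(W_1;W_2|L_0)&\le\frac{s-\ln(1+s)}2+\frac s2-\E\ln\cosh(\sqrt s\,Y)\nonumber\\
&\le\frac{s^2}4-\frac{s^2}2+\frac{s^2(1+s)^2}4\le s^3\le128\,\theta\,\kappa\,.
\end{align}

(iii) Let $R_z$ be the reward of $U$ in the law conditioned on $Z=z$; the terms with $z=1$ are absent if $\delta=0$.
By \eqref{eq:event}, $R(U)\le(1-\delta)R_0+\delta R_1+2h(\delta)$.
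The second bound in \eqref{eq:Rbounds} and the chain rule give
\begin{align}
(1-\delta)R_0&\le I(U;U'|Z=0)+I(U;W_1|U'Z)\nonumber\\
&\le I(U;U'|Z=0)+I(U;W_1|U')+h(\delta)\,.
\end{align}
The first bound in \eqref{eq:Rbounds} and \eqref{eq:J} give $R_1\le2J_\theta(W|Z=1)$.
Since $J_\theta$ is a convex combination of mutual informations, \eqref{eq:event} and Young's inequality conditioned on $Z=0$ imply
\begin{equation}
\delta\,J_\theta(W|Z=1)\le J_\theta(W)+h(\delta)-(1-\delta)\,t(\theta)=D(W)+h(\delta)+\delta\,t(\theta)\,.
\end{equation}
We add these bounds and use $t(\theta)\le1$ and $\delta\le h(\delta)$.
\end{proof}

\subsection{Rounding to bits}

Three pairwise independent discrete variables, each determined by the other two, are uniformly distributed \cite{ZY}.
We need a stable version of this fact for real variables.
We represent each discrete variable as the common information of three real variables, in the spirit of \cite{MMRV}.

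For a regular family $(U_j^a)_{j,a\in\{1,2,3\}}$ of nine real variables, let $\mathcal{P}(U_1,U_2,U_3)$ be the sum of all the quantities
\begin{equation}\label{eq:penalty}
I(U_j^a;U_j^b|U_j^c)\,,\quad I(U_j^1U_j^2;U_k^1U_k^2)\,,\quad I(U_j^1;U_j^2|U_k^1U_l^1)\,,\quad I(U_j^1;U_k^1U_l^1|U_j^2)
\end{equation}
with $\{a,b,c\}=\{j,k,l\}=\{1,2,3\}$.
They all vanish if $U_j^a=L_jN_j^a$, where $L_1,L_2$ are fair bits, $L_3=L_1L_2$, the $N_j^a$ are positive, and $L_1$, $L_2$ and the $N_j^a$ are independent.

\begin{lem}\label{lem:round}
There are universal rational constants $C\ge1$ and $0<\eps_0\le1$ with the following property.
Let $0<\eps\le\eps_0$, and suppose that $\mathcal{P}(U_1,U_2,U_3)\le\eps$ and $H:=I(U_1^1;U_1^2)\le4/5$.
Then at least one of the following holds.
\begin{enumerate}
\item[(a)] There is an event of probability $\delta\le1/2$, with indicator $Z$, such that $h(\delta)\le C\eps$ and $I(U_1^1;U_1^2|Z=0)\le C\eps$.
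\item[(b)] We have $H\ge\ln2-C\sqrt\eps$, and for $j=1,2$ there are bits $\ell_j$ and $\ell_j'$, functions of $U_j^1$ and $U_j^2$ respectively, such that
\begin{equation}
\Pr(\ell_j\ne\ell_j')\le C\eps\,,\qquad\Pr(\ell_j=\pm1)\ge\mathrm{e}^{-H}-C\sqrt\eps\,.
\end{equation}
\end{enumerate}
\end{lem}

The bounds in (a) are linear in $\eps$.
This is what gives the exact equalities in Theorem \ref{thm:main}.

\begin{proof}
All the implied constants are universal, and $\eps_0$ is taken small enough with respect to them.

\emph{Step 1: the information densities are almost constant.}
The information density $\imath$ of a conditional mutual information is the random variable obtained by replacing each entropy in its expansion with minus the logarithm of the corresponding probability density.
Its mean is the conditional mutual information, and $\E\,\mathrm{e}^{-\imath}\le1$.
The function $\chi(x)=\min(x^2,|x|)$ satisfies
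\begin{equation}
\chi(x)\le\mathrm{e}\left(\mathrm{e}^{-x}-1+x\right),\qquad\chi(x+y)\le4\chi(x)+4\chi(y)\,.
\end{equation}
Therefore $\E\,\imath\le\eps$ implies $\E\,\chi(\imath)=O(\eps)$.

Let $\xi_j^{ab}$ be the information density of $I(U_j^a;U_j^b)$, and let $\xi_j=\xi_j^{12}$.
The identities
\begin{align}
I(U_j^a;U_j^b)-I(U_j^a;U_j^c)&=I(U_j^a;U_j^b|U_j^c)-I(U_j^a;U_j^c|U_j^b)\,,\\
I(U_j^1;U_j^2)&=S(U_1^1)+S(U_2^1)+S(U_3^1)-S(U_1^1U_2^1U_3^1)-I(U_k^1;U_l^1)\nonumber\\
&\quad+I(U_j^1;U_j^2|U_k^1U_l^1)-I(U_j^1;U_k^1U_l^1|U_j^2)
\end{align}
follow by expanding both sides in entropies, so they also hold for the information densities.
Hence any two of the variables $\xi_j^{ab}$, say $\xi$ and $\xi'$, satisfy
\begin{equation}\label{eq:close}
\E\,\chi(\xi-\xi')=O(\eps)\,.
\end{equation}
Since $I(U_1^1U_1^2;U_2^1U_2^2)\le\eps$, \eqref{eq:hell} shows that $\min((\xi_1-\xi_2)^2,1)$ has mean $O(\eps)$ also when $\xi_1$ and $\xi_2$ are drawn independently.
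Fixing a suitable value $\gamma$ of $\xi_2$ and using \eqref{eq:close} again, we obtain for all $j$ and $a\neq b$
\begin{equation}\label{eq:const}
\E\min\left((\xi_j^{ab}-\gamma)^2,1\right)=O(\eps)\,.
\end{equation}
From $\E\,\mathrm{e}^{-\xi_1}\le1$ we get $\gamma\ge-O(\sqrt\eps)$.
The event $|\xi_1-\gamma|>1$ has probability $\beta=O(\eps)$, and by Jensen's inequality it contributes at least $\beta\ln\beta$ to $\E\,\xi_1=H$.
Thus $H\ge(1-\beta)\gamma-O(\sqrt\eps)$, and
\begin{equation}\label{eq:gamma}
\gamma\le H+O(\sqrt\eps)\,,\qquad|\gamma|\le1\,.
\end{equation}

\emph{Step 2: a common event.}
Fix $j\in\{1,2\}$, and let $\mu_a$ be the law of $U_j^a$.
Let $\mathcal{G}_{ab}\subseteq\mathbb{R}^2$ be the set where $|\xi_j^{ab}-\gamma|\le1$, and call its elements good pairs.
On $\mathcal{G}_{ab}$, the density of the joint law of $(U_j^a,U_j^b)$ with respect to $\mu_a\otimes\mu_b$ lies between $\mathrm{e}^{-2}$ and $\mathrm{e}^2$.
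By \eqref{eq:const}, the pair $(U_j^a,U_j^b)$ is good with probability $1-O(\eps)$.
By \eqref{eq:hell}, this remains true if $U_j^a$ and $U_j^b$ are drawn independently given $U_j^c$.
The resulting law dominates $\mathrm{e}^{-4}\mu_1\otimes\mu_2\otimes\mu_3$ on the triples whose pairs $ac$ and $bc$ are good.
So the triples with exactly two good pairs have measure $O(\eps)$ under $\mu_1\otimes\mu_2\otimes\mu_3$.

We now choose a pivot, as in correlation clustering \cite{ACN}.
For $u\in\mathbb{R}$ and $a=1,2$, let $\mathcal{A}_a=\{x:(x,u)\in\mathcal{G}_{a3}\}$.
Since $(\mu_1\otimes\mu_3)(\mathcal{G}_{13})\ge\mathrm{e}^{-2}(1-O(\eps))\ge1/10$, we have $\mu_1(\mathcal{A}_1)\ge1/20$ for a set of $u$ of $\mu_3$-measure at least $1/20$.
Write $\mathcal{G}=\mathcal{G}_{12}$ and $\mu=\mu_1\otimes\mu_2$.
By Markov's inequality, we can fix $u$ so that $q_j:=\mu_1(\mathcal{A}_1)\ge1/20$ and the three sets
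\begin{equation}\label{eq:three}
(\mathcal{A}_1\times\mathcal{A}_2)\setminus\mathcal{G}\,,\qquad(\mathcal{A}_1\times\mathcal{A}_2^c)\cap\mathcal{G}\,,\qquad(\mathcal{A}_1^c\times\mathcal{A}_2)\cap\mathcal{G}
\end{equation}
have $\mu$-measure $O(\eps)$.

For a measurable $\mathcal{D}\subseteq\mathbb{R}^2$, let $\Pr(\mathcal{D})$ be the probability that $(U_j^1,U_j^2)\in\mathcal{D}$.
From $\mu(\mathcal{D}\cap\mathcal{G})=\E[\mathrm{e}^{-\xi_j}\one_{\mathcal{D}\cap\mathcal{G}}]$ and \eqref{eq:const} we get
\begin{equation}\label{eq:compare}
\Pr(\mathcal{D})\le\mathrm{e}^2\mu(\mathcal{D}\cap\mathcal{G})+O(\eps)\,,\qquad
\mu(\mathcal{D}\cap\mathcal{G})=\mathrm{e}^{-\gamma}\Pr(\mathcal{D})+O(\sqrt\eps)\,.
\end{equation}
Let $\ell_j=1$ exactly when $U_j^1\in\mathcal{A}_1$, and $\ell_j'=1$ exactly when $U_j^2\in\mathcal{A}_2$.
By \eqref{eq:three} and \eqref{eq:compare}, $\Pr(\ell_j\ne\ell_j')=O(\eps)$, and therefore $\mu_2(\mathcal{A}_2)=q_j+O(\eps)$.
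Taking $\mathcal{D}=\mathcal{A}_1\times\mathcal{A}_2$ gives $q_j^2=\mathrm{e}^{-\gamma}q_j+O(\sqrt\eps)$, so that
\begin{equation}\label{eq:q}
q_j=\mathrm{e}^{-\gamma}+O(\sqrt\eps)\,.
\end{equation}
Taking $\mathcal{D}=\mathcal{A}_1^c\times\mathcal{A}_2^c$ gives
\begin{equation}\label{eq:1-q}
1-q_j\le\mathrm{e}^2(1-q_j)^2+O(\eps)\,,\qquad(1-q_j)^2\ge\mathrm{e}^{-\gamma}(1-q_j)-O(\sqrt\eps)\,.
\end{equation}

Suppose that $1-q_j>1/20$ for both $j=1$ and $j=2$.
By \eqref{eq:gamma}, \eqref{eq:q} and \eqref{eq:1-q}, both $q_j$ and $1-q_j$ are at least $\mathrm{e}^{-H}-O(\sqrt\eps)$.
Their sum is $1$, so $H\ge\ln2-O(\sqrt\eps)$, and (b) holds.

\emph{Step 3: the remaining case.}
If $1-q_j\le1/20$, the first inequality in \eqref{eq:1-q} gives $1-q_j=O(\eps)$, because $\mathrm{e}^2/20<1/2$.
If this happens for one value of $j$, then \eqref{eq:q} shows that $\gamma=O(\sqrt\eps)$ and that it happens for both.
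From now on $\mathcal{G}$ and $\mu$ refer to $j=1$.
By \eqref{eq:three} and \eqref{eq:const},
\begin{equation}
\E[\mathrm{e}^{-\xi_1}\one_{\mathcal{G}}]=\mu(\mathcal{G})\ge1-O(\eps)\,,\qquad\E[\xi_1^2\,\one_{\mathcal{G}}]=O(\eps)\,.
\end{equation}
Since $x\le1-\mathrm{e}^{-x}+O(x^2)$ for $|x|\le2$, we conclude that $\E[\xi_1\one_{\mathcal{G}}]\le O(\eps)$.

Let $E_j$ be the event $\xi_j>\gamma+1$, which has probability $O(\eps)$.
Let $Z$ be the indicator of $E_1\cap E_2$, and let $\delta=O(\eps)$ be the probability of this event.
We claim that $h(\delta)=O(\eps)$.
This is clear if $\delta\le\eps^{3/2}$.
Otherwise $\Pr(E_1)\Pr(E_2)=O(\delta^{4/3})$, and data processing gives
\begin{equation}
\eps\ge I(U_1^1U_1^2;U_2^1U_2^2)\ge\delta\ln\frac{\delta}{\Pr(E_1)\Pr(E_2)}-\delta\ge\frac\delta3\ln\frac1\delta-O(\delta)\,,
\end{equation}
which proves the claim.

The event $Z=0$ is the disjoint union of the events $|\xi_1-\gamma|\le1$, $\xi_1<\gamma-1$ and $E_1\setminus E_2$.
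We have already bounded the contribution of the first to the mean of $\xi_1$.
On the second, $\xi_1\le0$.
The third has probability $O(\eps)$, and on it $\xi_1\le3+\chi(\xi_1-\xi_2)$.
With \eqref{eq:close}, this shows that $\E[\xi_1\one_{Z=0}]\le O(\eps)$.
The law of $(U_1^1,U_1^2)$ given $Z=0$ has density at most $\mathrm{e}^{\xi_1}/(1-\delta)$ with respect to the product measure $\mu$.
Hence
\begin{equation}
I(U_1^1;U_1^2|Z=0)\le\E[\xi_1|Z=0]-\ln(1-\delta)\le O(\eps)\,,
\end{equation}
and (a) holds.
\end{proof}

\subsection{The detecting functional}

Let $\mathcal{I}$ be a nonempty finite set, and let $\mathcal{J}=\{0\}\sqcup\mathcal{I}\sqcup\{\bar\jmath:j\in\mathcal{I}\}$.
We consider regular vectors with components $W_1$, $W_2$ and $U_k^a$, where $k\in\mathcal{J}$ and $a\in\{1,2,3\}$.
Fix a smooth real unit vector $\varphi\in L^2(\mathbb{R})$ with compact support in $(0,\infty)$.

\begin{defn}[Encoding]
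Given $\theta$, the \emph{encoding} of a family of fair bits $(L_j)_{j\in\mathcal{I}}$ is the following vector.
Take $(W,L_0)$ as in Lemma \ref{lem:reward}(ii), independent of the family.
Set $L_{\bar\jmath}=L_0L_j$ and $U_k^a=L_kN_k^a$, where the $N_k^a$ have density $\varphi^2$ and are independent of each other and of everything else.
\end{defn}

\begin{prop}\label{prop:detector}
Given $\mathcal{I}$ and rational numbers $g>0$ and $0<\eta\le1/100$, one can compute a rational $0<\theta\le1/4$ and a functional $\Sigma$, equal to a constant plus a rational linear combination of conditional mutual informations, such that:
\begin{enumerate}
\item $\Sigma\ge g$ on the encoding of every family of fair bits.
\item If $\Sigma>0$ on a regular vector, then $\Sigma\le g+\eta$, and for every $j\in\mathcal{I}$ there are bits $\ell_j$ and $\ell_j'$, functions of $U_j^1$ and $U_j^2$ respectively, with $\Pr(\ell_j\ne\ell_j')\le\eta$ and $|\E\,\ell_j|\le\eta$.
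\item $\Sigma\le0$ on every regular Gaussian vector, with equality if $W$ has covariance matrix $\alpha_\theta$ and $W$ and all the $U_k^a$ are independent.
\end{enumerate}
\end{prop}

\begin{proof}
Choose a rational $0<\beta\le1$ with $\beta(g+\eta)\le\eta/2$, and let $\Theta=\ln2+\beta g$.
The ratio $(1+\theta)/(1-128\theta)$ tends to $1$ as $\theta\to0$.
A search therefore finds rational $\theta$ and $\lambda_1>0$ with
\begin{equation}
\Theta<\lambda_1(1-128\theta)\,\kappa\,,\qquad\lambda_1(1+\theta)\,\kappa<\Theta+\beta\eta/2\,.
\end{equation}
Choose a rational $0<\eps_1\le\eps_0$ with $C\sqrt{\eps_1}\le\beta\eta/4$, and let
\begin{equation}
\lambda_2=\lambda_1\max(2,c_\theta)\,,\qquad\lambda_3=\max\left(1/\eps_1,\,(8C+1)\lambda_1\right).
\end{equation}
We define
\begin{gather}
H=I(U_0^1;U_0^2)\,,\qquad\mathcal{P}=I(U_0^1;W_1|U_0^2)+\sum_{j\in\mathcal{I}}\mathcal{P}(U_0,U_j,U_{\bar\jmath})\,,\\
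\beta\,\Sigma=\lambda_1R(U_0^1)-H-\lambda_2D(W)-\lambda_3\mathcal{P}\,.\label{eq:Sigma}
\end{gather}

(i) On an encoding, $D(W)=\mathcal{P}=0$, $H=\ln2$ and $R(U_0^1)=R(L_0)$.
Lemma \ref{lem:reward}(ii) gives $\beta\Sigma\ge\Theta-\ln2=\beta g$.

(ii) By \eqref{eq:Rbounds} and Lemma \ref{lem:reward}(i),
\begin{equation}\label{eq:Sigmaup}
\beta\,\Sigma\le\Theta+\beta\eta/2-H-\lambda_3\mathcal{P}\,.
\end{equation}
If $\Sigma>0$, then $H\le\ln2+\eta/2<4/5$ and $\mathcal{P}<\eps_1$.
Pick $\eps\in(\mathcal{P},\eps_1]$ with $\lambda_3(\eps-\mathcal{P})<\beta\Sigma$, and apply Lemma \ref{lem:round} to each triple $(U_0,U_j,U_{\bar\jmath})$.

If case (a) held for some $j$, Lemma \ref{lem:reward}(iii) would give $R(U_0^1)\le(8C+1)\eps+2D(W)$.
Then \eqref{eq:Sigma} would give $\beta\Sigma\le\lambda_3(\eps-\mathcal{P})$, against the choice of $\eps$.
So case (b) holds for every $j$.
In particular $H\ge\ln2-\beta\eta/4$, and \eqref{eq:Sigmaup} gives $\Sigma\le g+\eta$.
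The bits provided by (b) disagree with probability at most $\eta$, and $\ell_j$ takes each value with probability at least $\mathrm{e}^{-\eta/2}/2-\eta/4\ge(1-\eta)/2$.

(iii) If $\Sigma>0$, the previous argument also produces such bits $\ell_0,\ell_0'$ from $U_0^1,U_0^2$, and their correlation coefficient is at least $1-3\eta\ge0.97$.
For a Gaussian pair, the correlation of any two functions is at most the absolute value of the correlation of the pair \cite{gebelein}.
The latter equals $\sqrt{1-\mathrm{e}^{-2H}}<0.9$, so the vector is not Gaussian.
In the stated equality case, all four terms on the right of \eqref{eq:Sigma} vanish.
\end{proof}

\section{From fair bits to bosonic systems}\label{sec:transfer}

Here we use Proposition \ref{prop:detector} to remove the constraint from an optimization over fair bits.
A \emph{bit functional} is an expression
\begin{equation}
\Gamma(L,M)=\sum_{T\subseteq\mathcal{I}}\left(a_T\,S(L_T)+b_T\,S(L_T|M)\right),\qquad a_T,b_T\in\mathbb{Q}\,,
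\end{equation}
evaluated on joint states of a family of fair bits $L$ and of side information $M$.
Every bit functional is bounded.

\begin{prop}\label{prop:transfer}
Given a bit functional $\Gamma$, one can compute a bosonic system with a distinguished mode $M$, a rational covariance matrix $\alpha$, and a functional
\begin{equation}\label{eq:F}
F=\mathrm{const}-\sum_ip_i\,S(Y_i)\,,\qquad p_i\in\mathbb{Q}\,,\qquad\sum_ip_i\,n_i=0\,,
\end{equation}
whose matrices $B_i$ have entries in $\{0,1\}$, such that:
\begin{enumerate}
\item $F\le0$ on quantum Gaussian states and on regular Gaussian random variables, with equality in both cases for the covariance matrix $\alpha$.
\item If $F>0$ on a quantum state with finite energy, there is a joint state of fair bits $L$ and of the quantum system $M$ with $F\le\Gamma(L,M)+1$.
If $F>0$ on a regular random variable, the same holds with a classical $M$.
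\item For every joint state of fair bits $L$ and of a finite-dimensional quantum system $M$, there is a quantum state with finite energy on which $F\ge\Gamma(L,M)$.
\end{enumerate}
\end{prop}

\begin{proof}
Fair bits satisfy
\begin{equation}
S(L_T|M)=S(L_T)-I(L_T;M)\,,\qquad S(L_T)=|T|\ln2-\sum_{j\in T}I\left(L_j;L_{\{k\in T:k<j\}}\right),
\end{equation}
for any ordering of $\mathcal{I}$.
Applying these identities to the terms with positive coefficients, we write $\Gamma=r\ln2-G$.
Here $r\ge0$ is rational, and $G$ is a combination with nonnegative rational coefficients of terms of the four kinds
\begin{equation}\label{eq:kinds}
S(L_T)\,,\qquad S(L_T|M)\,,\qquad I(L_T;M)\,,\qquad I(L_j;L_T)\quad(j\notin T)\,.
\end{equation}
Choose a rational $g\in(r\ln2,\,r\ln2+1/4)$.
Let $\Sigma$ be given by Proposition \ref{prop:detector}, with $\eta$ to be fixed below in terms of $G$ and $|\mathcal{I}|$ only.

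The bosonic system consists of two modes with positions $W_1,W_2$, of modes $A_k^a$ with positions $U_k^a$, and of the mode $M$.
Let $\widehat G$ be obtained from $G$ by replacing the terms \eqref{eq:kinds} with
\begin{equation}\label{eq:hat}
I(A_T^1;A_T^2)\,,\qquad I(A_T^1;A_T^2|M)\,,\qquad I(A_T^1;M)\,,\qquad I(A_j^1;A_T^1)\,,
\end{equation}
respectively.
We set $F=\Sigma-\widehat G$, where $\Sigma$ is evaluated on the outcome of the measurement of the positions.
Each entropy in $\Sigma$ refers to a set of positions or to $W_1+W_2$, and each entropy in $\widehat G$ refers to a set of modes.
So all the matrices $B_i$ are of the allowed kinds.
The dimensions cancel in every conditional mutual information, which gives $\sum_ip_in_i=0$.
For a classical random variable, each mode is read as a pair of coordinates.

(i) This follows from $\widehat G\ge0$ and Proposition \ref{prop:detector}(iii).
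We take $\alpha$ equal to $\alpha_\theta$ on the positions $W_1,W_2$ and to the identity on the other quadratures.
Since $\alpha\ge I/2$, it is also the covariance matrix of a quantum Gaussian state.
The modes that appear in $\widehat G$ are then independent, so $\widehat G=0$.

(ii) If $F>0$, then $\Sigma>0$, and Proposition \ref{prop:detector}(ii) applies.
The bits $\ell_j$ and $\ell_j'$ are outcomes of measurements on $A_j^1$ and $A_j^2$.
By data processing, no term in \eqref{eq:hat} increases when $A^1$ and $A^2$ are replaced by $\ell$ and $\ell'$.
By flipping the more likely value of each $\ell_j$ with a small probability, we obtain fair bits $L_j$ with
\begin{equation}
\Pr\left((\ell,\ell')\ne(L,L)\right)\le2\,|\mathcal{I}|\,\eta\,.
\end{equation}
Replacing $(\ell,\ell')$ by $(L,L)$ turns the terms into those in \eqref{eq:kinds}.
By \eqref{eq:cont}, we can compute $\eta$ so small that the total error of this replacement is at most $1/4$.
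Then
\begin{equation}
F\le g+\eta-G(L,M)+\tfrac14\le\Gamma(L,M)+1\,.
\end{equation}

(iii) Embed $M$ in the span of finitely many Fock states.
Draw $L$ and an independent fair bit $L_0$, and set $L_{\bar\jmath}=L_0L_j$.
Given these bits, prepare the following product state.
The mode $M$ is in its conditional state given $L$, each $A_k^a$ has wave function $x\mapsto\varphi(L_kx)$, and the two remaining modes have as wave function the square root of the density of $W$ given $L_0$ in Lemma \ref{lem:reward}(ii).
The resulting finite mixture has finite energy, since the logarithmic derivatives of $1\pm\tanh$ are bounded.
Its positions are distributed as the encoding of $L$, so $\Sigma\ge g$.
The wave functions $\varphi(\pm x)$ are orthogonal, so $\widehat G=G(L,M)$.
Therefore $F\ge g-G(L,M)\ge\Gamma(L,M)$.
\end{proof}

\section{From nonlocal games to fair bits}\label{sec:games}

We now construct bit functionals whose suprema encode the halting problem.
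We describe synchronous games by graphs, as in \cite{MSS}.

\begin{defn}[Constraint graph]
A \emph{constraint graph} is a finite simple graph whose vertex set $V$ is partitioned into nonempty cliques $V_1,\ldots,V_n$.
A \emph{transversal} in an operator algebra is a family of projections $(\Pi_v)_{v\in V}$ with $\sum_{v\in V_x}\Pi_v=\mathbb{I}$ for every $x$, and $\Pi_v\Pi_w=0$ for every edge $\{v,w\}$.
A \emph{classical transversal} is an independent set with one vertex in each $V_x$.
The graph is \emph{frustrated} if
\begin{equation}
\sum_{(v,w)\,:\,\{v,w\}\text{ is an edge}}\langle\psi|E_v\otimes N_w|\psi\rangle\ge\frac12
\end{equation}
for every unit vector $\psi$ in a tensor product of two Hilbert spaces, and all families of POVMs $(E_v)_{v\in V_x}$ and $(N_v)_{v\in V_x}$, $x=1,\ldots,n$, on the two factors.
\end{defn}

\begin{thm}[Ji, Natarajan, Vidick, Wright and Yuen \cite{mip}]\label{thm:mip}
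One can compute from a Turing machine $\mathcal{T}$ a constraint graph that has a transversal in a matrix algebra if $\mathcal{T}$ halts, and is frustrated otherwise.
\end{thm}

The usual statement provides a synchronous game that has a perfect finite-dimensional synchronous strategy if $\mathcal{T}$ halts, and entangled value at most $1/2$ otherwise.
To obtain the graph, take the question--answer pairs as vertices.
Join two distinct vertices if they have the same question, or if they lose the game in some order in which their questions can be asked.
Join each vertex that loses against itself to one additional vertex, which forms its own clique.
A perfect synchronous strategy gives the projections \cite{PSSTW}.
Infinite-dimensional tensor product strategies do not increase the value, as one sees by truncating the Schmidt decomposition.

Let $v$ be a random vertex in a joint state with $M$, and let $x$ be the index of its clique.
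We call the law of $v$ \emph{admissible} if each value of $x$ has probability at least $1/(2n)$.
For each edge $e$, let $y_e$ be the function of $v$ that identifies the two ends of $e$ and distinguishes all the other vertices.
We define
\begin{equation}
\mathcal{C}(v,M)=I(x;M)+S(v|xM)+\sum_eS(v|y_eM)\,.
\end{equation}

\begin{lem}\label{lem:game}
Given a constraint graph, one can compute a rational $\delta_0>0$ with the following property.
Suppose that $v$ has an admissible law and that $\mathcal{C}(v,M)\le\delta_0$.
If $M$ is quantum, then the graph is not frustrated.
If $M$ is classical, then the graph has a classical transversal.
\end{lem}

\begin{proof}
Let $\eps=2n\delta_0+\sqrt{2n\delta_0}$, and choose $\delta_0$ so that $4\sqrt\eps\,|V|^2<1/2$.

\emph{Quantum case.}
Let $\rho$ be the state of $M$, and let $\rho_x$ be its state given $x$.
For $v\in V_x$, let $\sigma_v$ be the state of $M$ given $v$ multiplied by $\Pr(v|x)$, so that $\rho_x=\sum_{v\in V_x}\sigma_v$.
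Let $\psi$ and $\psi_x$ be the purifications obtained by viewing $\sqrt\rho$ and $\sqrt{\rho_x}$ as vectors.
Then
\begin{equation}\label{eq:purif}
\|\psi_x-\psi\|^2\le S(\rho_x\|\rho)\le2n\delta_0\,.
\end{equation}
For each $x$, there is a POVM $(E_v)_{v\in V_x}$ on the purifying system such that $\langle\psi_x|E_v\otimes O|\psi_x\rangle=\Tr[\sigma_vO]$ for every bounded $O$.

By \eqref{eq:guess}, for each $x$ there is a POVM $(N_w)_{w\in V_x}$ on $M$ with $\sum_{w\in V_x}\Tr[\sigma_wN_w]\ge1-2n\delta_0$.
Likewise, for each edge $\{v,w\}$ there is $0\le O\le\mathbb{I}$ with $\Tr[\sigma_vO]\le2n\delta_0$ and $\Tr[\sigma_w(\mathbb{I}-O)]\le2n\delta_0$.
By \eqref{eq:purif}, the expectations in $\psi$ satisfy
\begin{equation}\label{eq:tests}
\sum_{w\in V_x}\langle E_w\otimes N_w\rangle\ge1-\eps\,,\qquad\langle E_v\otimes O\rangle\le\eps\,,\qquad\langle E_w\otimes(\mathbb{I}-O)\rangle\le\eps\,.
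\end{equation}
Omitting identity factors, we get from the first inequality
\begin{equation}
\sum_{w\in V_x}\|(E_w-N_w)\psi\|^2\le\sum_{w\in V_x}\langle E_w+N_w-2E_wN_w\rangle\le2\eps\,.
\end{equation}
The other two give $|\langle E_v\psi,E_w\psi\rangle|\le\|OE_v\psi\|+\|(\mathbb{I}-O)E_w\psi\|\le2\sqrt\eps$.
Hence $\langle E_v\otimes N_w\rangle\le4\sqrt\eps$ for both orderings of every edge, and the graph is not frustrated.

\emph{Classical case.}
Let $E_v(M)=\Pr(v|x,M)$, extended to a probability distribution on $V_x$ where it is undefined.
By \eqref{eq:guess} and Pinsker's inequality, the last two inequalities in \eqref{eq:tests} hold with $O$ a function of $M$ and with expectations over the law of $M$.
So $\E[E_vE_w]\le\E[E_vO+E_w(1-O)]\le2\eps$ for every edge.
Draw $M$, and then draw independently one vertex from each clique with the probabilities $E_v(M)$.
The expected number of edges between the chosen vertices is at most $\eps|V|^2<1$, so some choice is an independent set.
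\end{proof}

It remains to prescribe the law of $v$ using only entropies of fair bits.
Let $\Omega=\{\pm1\}^k$ with $k\ge3$.
Let $\mathcal{I}$ contain one function from each pair $\pm\phi$ of functions $\phi:\Omega\to\{\pm1\}$ with mean zero.
We call a law of $(L_\phi)_{\phi\in\mathcal{I}}$ \emph{standard} if $L_\phi=\pm\phi(\omega)$, where $\omega$ is uniform on $\Omega$ and the signs are deterministic.
All the standard laws have the same entropies.
Let $d(L)$ be the total variation distance from the law of $L$ to the nearest standard law.
The next lemma is proved in Appendix \ref{app:rigid}.

\begin{lem}\label{lem:rigid}
Given $k\ge3$ and a rational $\Lambda>0$, one can compute an integer combination $\Gamma_0$ of the entropies $S(L_T)$ such that every family of fair bits satisfies
\begin{equation}\label{eq:rigid}
\Gamma_0(L)>\gamma_0-1+\Lambda\,d(L)\,,
\end{equation}
where $\gamma_0$ is the value of $\Gamma_0$ on the standard laws.
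\end{lem}

\begin{prop}\label{prop:game}
Given a constraint graph and an admissible law $\nu$ on $V$ with dyadic rational probabilities, one can compute a bit functional $\Gamma_\nu$ such that:
\begin{enumerate}
\item If the graph is frustrated, then $\Gamma_\nu\le-1$ for all fair bits and all quantum $M$.
\item If the graph has no classical transversal, then $\Gamma_\nu\le-1$ for all fair bits and all classical $M$.
\item If $v$ has law $\nu$ and $\mathcal{C}(v,M)\le\delta_0/2$, then $\Gamma_\nu(L,M)\ge1$ for some fair bits $L$ generated from $v$ and independent randomness.
\end{enumerate}
\end{prop}

\begin{proof}
Write $\omega=(\omega',s)$, where $s$ is the last coordinate.
For $k$ large enough, we can realize $v$ with law $\nu$ as a function of $\omega'$.
For a function $y$ of $v$, let $T_y$ be the set of the $\phi\in\mathcal{I}$ that depend only on $(y,s)$.
Up to signs, it contains $s$ and the functions $s\,(-1)^{\one[y=c]}$ for all values $c$.
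So, under a standard law, $L_{T_y}$ and $(y,s)$ determine each other.
The expression
\begin{equation}
S(xs)-S(s)-S(xs|M)+S(s|M)+\sum_{y\in\{x\}\cup\{y_e\}}\left(S(vs|M)-S(ys|M)\right)
\end{equation}
therefore defines a bit functional $\mathcal{C}_\nu(L,M)$ that equals $\mathcal{C}(v,Ms)$ whenever $L$ has a standard law.

Any fair bits $L$ can be randomly modified into bits $L'$ with a standard law so that $\Pr(L\ne L')=d(L)$.
By \eqref{eq:cont}, $|\mathcal{C}_\nu(L,M)-\mathcal{C}_\nu(L',M)|\le c\sqrt{d(L)}$ for a computable integer $c$.
Apply Lemma \ref{lem:rigid} with $\Lambda=(6c/\delta_0)^2$, so that $12c\sqrt d/\delta_0\le1+\Lambda d$ for all $d\ge0$.
Choose a rational $r$ with $\gamma_0+7<r\ln2<\gamma_0+9$, fix $\phi\in\mathcal{I}$, and set
\begin{equation}
\Gamma_\nu=r\,S(L_\phi)-\Gamma_0-\frac{12}{\delta_0}\,\mathcal{C}_\nu\,.
\end{equation}
In cases (i) and (ii), Lemma \ref{lem:game} applied to the side information $Ms$ gives $\mathcal{C}_\nu(L',M)>\delta_0$.
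Therefore
\begin{equation}
\Gamma_\nu(L,M)\le(\gamma_0+9)-(\gamma_0-1+\Lambda d(L))-12+(1+\Lambda d(L))=-1\,.
\end{equation}
In case (iii), draw $\omega'$ uniformly among the preimages of $v$, draw $s$ independently, and let $L_\phi=\phi(\omega)$.
Then $\mathcal{C}_\nu(L,M)=\mathcal{C}(v,M)$, and $\Gamma_\nu(L,M)\ge7-6=1$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Compute the constraint graph of Theorem \ref{thm:mip}, and check by enumeration whether it has a classical transversal.
If it does, it is not frustrated, so $\mathcal{T}$ halts.
In that case we replace it by the graph of the Mermin--Peres magic square \cite{mermin}, which has a transversal in a matrix algebra and no classical transversal.
We can thus assume that the graph has the properties stated in Theorem \ref{thm:mip} and has no classical transversal.

Suppose that $(\Pi_v)$ is a transversal in a matrix algebra with normalized trace $\tau$.
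Let $v$ have probabilities $\tau(\Pi_v)/n$, and given $v$ let $M$ be in the state proportional to $\Pi_v$.
Then $x$ is uniform, and $M$ is maximally mixed given $x$.
Moreover, adjacent vertices give orthogonal states.
Hence $\mathcal{C}(v,M)=0$.

The law of this $v$ is not known to the algorithm, so we try all its approximations.
Every random vertex can be modified with probability at most $|V|/2^b$ into one whose probabilities are multiples of $2^{-b}$.
By \eqref{eq:cont}, we can compute $b$ from the graph alone so that this modification changes $\mathcal{C}$ by at most $\delta_0/2$ and $|V|/2^b\le1/(2n)$.
Let $\mathcal{N}$ be the finite nonempty set of admissible laws whose probabilities are multiples of $2^{-b}$.
If $\mathcal{T}$ halts, then Proposition \ref{prop:game}(iii) applies to some $\nu\in\mathcal{N}$, with a finite-dimensional $M$.

For each $\nu\in\mathcal{N}$, let $F_\nu$ and $\alpha_\nu$ be given by Proposition \ref{prop:transfer} applied to $\Gamma_\nu$.
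Let $X$ be the union of the corresponding bosonic systems, taken disjoint, and let
\begin{equation}\label{eq:sum}
F=\sum_{\nu\in\mathcal{N}}F_\nu\,,\qquad\alpha=\bigoplus_{\nu\in\mathcal{N}}\alpha_\nu\,.
\end{equation}
Collect the matrices and weights of all the $F_\nu$, and add the identity matrix with weight $1$, which cancels the term $S(X)$ in \eqref{eq:functional}.
By \eqref{eq:F}, the scaling condition holds, and \eqref{eq:functional} equals $F+f_0$ for a constant $f_0$.

By Proposition \ref{prop:transfer}(i), $F$ vanishes on the Gaussian random variable with covariance matrix $\alpha$, so $f_0$ is the right-hand side of \eqref{eq:fexplicit}.
For the same reason, the maximum of $F$ over the quantum Gaussian states is $0$.
By Propositions \ref{prop:transfer}(ii) and \ref{prop:game}(ii), each $F_\nu$ is nonpositive on every regular random variable, so $f=f_0$.
Since bit functionals are bounded, Proposition \ref{prop:transfer}(ii) also shows that $f_Q$ is finite.
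This proves (i).

If $\mathcal{T}$ does not halt, the graph is frustrated.
By Propositions \ref{prop:transfer}(ii) and \ref{prop:game}(i), each $F_\nu$ is nonpositive on every quantum state with finite energy.
So $f_Q=f_0$, which proves (ii).

If $\mathcal{T}$ halts, Proposition \ref{prop:transfer}(iii) provides a state with $F_\nu\ge1$ for some $\nu$.
Its tensor product with the Gaussian states with covariance matrices $\alpha_{\nu'}$, $\nu'\ne\nu$, has $F\ge1$.
This proves (iii). \qed

\section{Applications}\label{sec:appl}

\subsection{Gaussian optimality and small negative weights}

The hypothesis $p_i\ge0$ in \cite[Theorem 1]{DT} cannot be relaxed by any fixed amount.

\begin{cor}
Consider rational signed data with finite $f_Q$, given together with the rational covariance matrix of a Gaussian random variable that achieves $f$.
\begin{enumerate}
\item For every $\eps>0$, no algorithm decides whether $f_Q=f$, or whether $f_Q$ is the supremum over quantum Gaussian states, even if the absolute values of the negative weights sum to at most $\eps$.
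\item For every $E>0$, no algorithm computes $f_Q$ with additive error at most $E$.
\end{enumerate}
\end{cor}

\begin{proof}
Multiply the functional \eqref{eq:sum} by a positive rational number before adding the identity matrix to the datum.
This multiplies both $f_Q-f$ and the negative weights by that number, and preserves Theorem \ref{thm:main}(i).
With a small enough factor, an algorithm as in (i) would decide the halting problem.
With a factor larger than $4E$, so would an algorithm as in (ii).
\end{proof}

\subsection{Quantum memories and von Neumann algebras}

Let $X$ now be a regular classical random vector, and let $X_T$ denote its components in $T$.
We consider inequalities of the form
\begin{equation}\label{eq:side}
\sum_ip_i\,S(B_iX)+\sum_Tq_T\,S(X_T|M)\ge c\,,
\end{equation}
with rational matrices $B_i$ and rational weights of arbitrary signs.

The memory $M$ can also be described by a von Neumann algebra with a faithful normal tracial state $\tau$.
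A joint state is then a family of densities $\rho(X)$ with respect to $\tau$; bounded densities taking finitely many values suffice for our purposes.
For a function $Y$ of $X$, let $\rho(Y)=\E[\rho(X)|Y]$ and $\rho=\E\,\rho(X)$, and set
\begin{equation}\label{eq:tracial}
S(Y|M)=S(Y)-\E\,\tau\left(\rho(Y)\ln\rho(Y)\right)+\tau(\rho\ln\rho)\,.
\end{equation}
For a matrix algebra this is the usual conditional entropy.

\begin{thm}\label{thm:side}
\leavevmode
\begin{enumerate}
\item One can compute from a Turing machine $\mathcal{T}$ an inequality \eqref{eq:side} that holds for every classical $M$, and that holds for every quantum $M$ with finite entropy if and only if $\mathcal{T}$ does not halt.
\item There is an inequality \eqref{eq:side} that holds for every classical $M$ and every quantum $M$ with finite entropy, but fails for a memory described by a tracial von Neumann algebra.
\end{enumerate}
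\end{thm}

\begin{proof}
In the proof of Proposition \ref{prop:transfer}, replace each mode $A_j^a$ in \eqref{eq:hat} by the random variable $U_j^a$, and let $M$ be arbitrary side information.
Call the resulting functional $F'$.
The inequality $F'\le0$ has the form \eqref{eq:side}.
The proof of part (ii) of that proposition applies without change, so $F'>0$ implies $F'\le\Gamma(L,M)+1$ for some fair bits $L$.
Conversely, consider the encoding of fair bits $L$, with the memory depending only on $L$.
Then the terms \eqref{eq:hat} equal the terms \eqref{eq:kinds}, also under the definition \eqref{eq:tracial}, and so $F'\ge\Gamma(L,M)$.

(i) Take the inequality $\sum_{\nu\in\mathcal{N}}F'_\nu\le0$, with disjoint sets of variables and a common memory, and argue as in Section \ref{sec:proof}.

(ii) A constraint graph has a transversal in a tracial von Neumann algebra exactly when the associated synchronous game has commuting-operator value $1$ \cite{PSSTW}.
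That value is the limit of a computable decreasing sequence \cite{NPA}.
So the machines whose graph in Theorem \ref{thm:mip} has no such transversal form a recursively enumerable set.
None of them halts, and the set of all non-halting machines is not recursively enumerable.
Hence, as in the refutation of Connes' embedding conjecture in \cite{mip}, some frustrated graph has a transversal $(\Pi_v)$ in a tracial von Neumann algebra.

Give $v$ the probabilities $\tau(\Pi_v)/n$, and give the memory the densities $\Pi_v/\tau(\Pi_v)$ for $\Pi_v\neq0$.
As in Section \ref{sec:proof}, $\mathcal{C}(v,M)=0$.
With the densities fixed, $\mathcal{C}$ is continuous in the law of $v$.
So $\mathcal{C}(v,M)\le\delta_0/2$ for some admissible dyadic law $\nu$ with the same support.
The computation in Proposition \ref{prop:game}(iii) gives $\Gamma_\nu(L,M)\ge1$, and this memory violates $F'_\nu\le0$.
On the other hand, the graph is frustrated and thus has no classical transversal.
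By Proposition \ref{prop:game}(i) and (ii), $F'_\nu\le0$ holds for every quantum memory with finite entropy and for every classical memory.
\end{proof}

Thus the inequality in Theorem \ref{thm:side}(ii) is true for ordinary quantum memories, but cannot be derived from principles that hold for all tracial von Neumann algebras.

\appendix

\section{Proof of Lemma \ref{lem:rigid}}\label{app:rigid}

Let $N=|\Omega|\ge8$.
The laws of fair bits indexed by $\mathcal{I}$ form a rational polytope.
We show that the standard laws are exactly those that remain after minimizing three functionals one after the other.

Let $T_0\subset\mathcal{I}$ correspond to the $k$ coordinate functions, and let
\begin{equation}
\Gamma_1=S(L_{\mathcal{I}})-2\,S(L_{T_0})\ge-k\ln2\,.
\end{equation}
Equality holds exactly when $\omega:=L_{T_0}$ is uniform and determines all the bits.
The minimizers therefore form a finite set $\mathcal{K}$, which contains the standard laws.
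On $\mathcal{K}$ we have $L_\phi=\pm g(\phi)(\omega)$ for some map $g:\mathcal{I}\to\mathcal{I}$.

Next, let $\Gamma_2=\sum_{\phi,\phi'\in\mathcal{I}}I(L_\phi;L_{\phi'})$, and let
\begin{equation}
A_{\phi\phi'}=I\left(\phi(\omega);\phi'(\omega)\right)=\sum_{j\ge1}\frac{\left(\E\,\phi(\omega)\phi'(\omega)\right)^{2j}}{2j\,(2j-1)}\,.
\end{equation}
The matrices in the numerators are positive semidefinite by the Schur product theorem, and tend to the identity as $j\to\infty$.
So $A$ is positive definite.
Its row sums are equal, because the permutations of $\Omega$ act transitively on the pairs $\pm\phi$.
On $\mathcal{K}$, let $z_\phi=|g^{-1}(\phi)|$.
The entries of $z-\one$ sum to zero, so
\begin{equation}
\Gamma_2=z^TAz=\one^TA\one+(z-\one)^TA(z-\one)\,.
\end{equation}
Thus $\Gamma_2$ is minimal on $\mathcal{K}$ exactly when $g$ is a bijection, as it is for the standard laws.

For a two-element set $e\subset\Omega$, let $T_e$ be the set of the $\phi\in\mathcal{I}$ that are constant on $e$, and let $\Gamma_3=\sum_eS(L_{T_e})$.
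All the $T_e$ have the same size, and the functions in $T_e$ separate every pair of points other than $e$.
A subset of $\mathcal{I}$ of that size either separates all the points of $\Omega$ or equals some $T_{e'}$.
The joint entropy of its functions is $\ln N$ in the first case and $\ln N-\frac2N\ln2$ in the second.
Hence, among bijections $g$, the functional $\Gamma_3$ is minimal exactly when $g(T_e)=T_{\sigma(e)}$ for a permutation $\sigma$ of the two-element sets.

For distinct $e,e'$ we have $|T_e\cap T_{e'}|=\frac14|\mathcal{I}|\,(1+2m_2+m)$, where $m=m_2$ if $e$ and $e'$ meet, and $m=m_4$ otherwise.
Here
\begin{equation}
m_2=-\frac1{N-1}\,,\qquad m_4=\frac3{(N-1)(N-3)}
\end{equation}
are the averages over $\phi\in\mathcal{I}$ of the product of the values of $\phi$ at two and at four distinct points.
Since $m_2\ne m_4$, the permutation $\sigma$ preserves whether two sets meet.
Any $N-1$ pairwise intersecting two-element sets have a common point, so $\sigma$ is induced by a permutation of $\Omega$, which we also call $\sigma$.
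Then $g(\phi)\circ\sigma$ and $\phi$ are constant on the same pairs, and $L_\phi=\pm\phi(\sigma^{-1}\omega)$ has a standard law.
Conversely, the standard laws achieve all three minima.

Finally, let $\Gamma_0=a_1\Gamma_1+a_2\Gamma_2+a_3\Gamma_3$ with nonnegative integer coefficients.
Taking first $a_3$ and then $a_2$ large, we obtain \eqref{eq:rigid} on the finite set $\mathcal{K}$ with $a_1=0$.
By continuity it holds on an open neighborhood of $\mathcal{K}$, and it remains true there for every $a_1\ge0$.
Outside that neighborhood $\Gamma_1$ exceeds its minimum by a positive constant, so \eqref{eq:rigid} holds everywhere for large $a_1$.
For given coefficients, the difference between the two sides of \eqref{eq:rigid} is a computable function with an explicit modulus of continuity on a rational polytope.
Its minimum can be approximated to any precision, so a search over the coefficients and the precision finds a valid choice. \qed

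\end{document}
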